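\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\ode}{one-dimensional Euclidean}

\begin{document}
\sloppy

\title{{\bf Short Proofs for Small One-Dimensional Euclidean Preference Profiles}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give short, self-contained proofs of the two theorems of Chen and Grottke
  on profiles of strict preference orders.
  \begin{itemize}
  \item For at most two voters, being \ode{} is equivalent to being single-peaked.
    Our proof is an induction that looks at the last two alternatives of each voter.
  \item For at most five alternatives, being \ode{} is equivalent to being
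    single-peaked and single-crossing.
    Our proof replaces a computer search by one formula for the positions of the alternatives.
  \end{itemize}

  \medskip
  \noindent\textbf{JEL classification D71 D72}
\end{abstract}

\section{Introduction}\label{sec:intro}

A preference profile is \ode{} if voters and alternatives can be placed on a line so that
every voter ranks the alternatives from nearest to farthest.
The model goes back to Hotelling~\cite{Hot29} in economics and to Coombs~\cite{Coo64} in psychology;
see~\cite{ELP22} for a survey.

Such a profile is always single-peaked and single-crossing.
The converse fails, already for a profile with three voters and six alternatives
due to Chen, Pruhs, and Woeginger~\cite{CPW17}.
Chen and Grottke~\cite{CG18} proved that it holds whenever there are fewer voters or fewer alternatives
than in this example.
For two voters, they analyze an embedding algorithm through six lemmas,
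one of which comes from the forbidden-subprofile characterization of Ballester and Haeringer~\cite{BH11}.
For up to five alternatives, they generate about $30{,}000$ profiles and hand each to the solver CPLEX.
(We refer throughout to the arXiv version of their paper.)
Here we derive both results from the definitions, each with the help of one short lemma
and without a computer.

Several ingredients have appeared before.
In the two-voter proof, we place an alternative beyond one voter and use the triangle inequality
for the other voter, as Chen and Grottke do.
The saving comes from choosing this alternative at the bottom of the preference orders,
so that a single comparison has to be checked and nothing about earlier steps has to be remembered.
Working from the bottom is familiar from algorithms that recognize single-peaked profiles~\cite{DF94,ELO08}.

For five alternatives, we first align the order of the alternatives with the order of the voters.
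The possibility of doing so is known.
It is close to the analysis of Doignon and Falmagne~\cite{DF94}, to whom, as far as we know,
the block reversals in our proof are also due, and it can be deduced from the characterization of
single-peaked single-crossing profiles by Elkind, Faliszewski, and Skowron~\cite{EFS14}.
We give a direct proof.
What remains is to realize a prescribed order of the ten midpoints of five points.
Thrall~\cite{Thr52} counted the candidates for such orders.
Kamiya, Orlik, Takemura, and Terao~\cite{KOTT06} counted the realizable ones by computer and listed,
for five points, the six that remain up to reflection; we use the same reflection.
These works could be combined into another proof of the five-alternative theorem,
but our argument needs none of their results.

\paragraph{Paper outline.}
Section~\ref{sec:defi} fixes the terminology.
Section~\ref{sec:two} treats two voters (Theorem~\ref{thm:two}), and
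Section~\ref{sec:five} treats five alternatives (Theorem~\ref{thm:five}).
These two sections are independent, and each ends with an example.

\section{Definitions and notations}\label{sec:defi}

A \emph{profile} consists of $m$ alternatives, $n\ge 1$ voters $v_1,\dots,v_n$, and a strict linear
order~$\succ_i$ of the alternatives for each voter~$v_i$.
We read $a\succ_i b$ as ``$v_i$ prefers $a$ to $b$''.
Different voters may have the same order.
A \emph{prefix} of a voter is the set of her $k$ best alternatives, for some $k\ge 1$.

\subsection{Single-peaked preferences}

\begin{definition}[\cite{Bla48}]
  An \emph{axis} of a profile is a left-to-right order of the alternatives such that every voter
  prefers $b$ to $c$ whenever $b$ lies strictly between $c$ and her best alternative.
  A profile is \emph{single-peaked} if it has an axis.
\end{definition}

We only use the following standard reformulation.

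\begin{observation}\label{obs:interval}
  An order of the alternatives is an axis if and only if every prefix of every voter is an interval of it.
\end{observation}

Indeed, both conditions say that a prefix containing~$c$ also contains everything between $c$ and the
voter's best alternative.
In particular, every voter's last alternative is an end of the axis,
and deleting alternatives preserves single-peakedness.

\subsection{Single-crossing property}

\begin{definition}[\cite{Mir71,Rob77}]
  A profile is \emph{single-crossing} if the voters can be numbered so that, for all distinct
  alternatives $a$ and $b$, the voters who prefer $a$ to $b$ form an initial or a final segment
  (possibly empty) of $v_1,\dots,v_n$.
\end{definition}

\subsection{One-dimensional Euclidean representation}

\begin{definition}
  A \emph{representation} of a profile is a map~$E$ from the voters and alternatives to~$\mathbb{R}$
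  such that $a\succ_i b$ implies $|E(a)-E(v_i)|<|E(b)-E(v_i)|$.
  A profile is \emph{\ode} if it has a representation.
\end{definition}

The strict inequalities force distinct alternatives to have distinct positions.
If $E(a)<E(b)$, then the points closer to $E(a)$ than to $E(b)$ are those to the left of the
midpoint $\frac12(E(a)+E(b))$.

\begin{observation}[\cite{Coo64,DF94}]\label{obs:necessary}
  Every \ode{} profile is single-peaked and single-crossing.
\end{observation}

\begin{proof}
  Order the alternatives, and likewise the voters, by position.
  A prefix consists of the alternatives within some distance of a voter, so it is an interval.
  The voters who prefer $a$ to $b$ are those on one side of a midpoint.
\end{proof}

\section{Profiles with two voters}\label{sec:two}

\begin{theorem}[Chen and Grottke~\cite{CG18}]\label{thm:two}
  A profile with at most two voters is \ode{} if and only if it is single-peaked.
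\end{theorem}

\subsection{The last two alternatives}

\begin{lemma}\label{lem:last}
  A single-peaked profile with two voters and $m\ge2$ alternatives has at least one of the following properties.
  \begin{enumerate}[(1)]
  \item One voter's order ends with $w,z$, and the other voter also prefers $w$ to~$z$.
  \item The order of $v_1$ ends with $y,z$, and the order of $v_2$ ends with $z,y$.
  \item The two orders are reverses of each other.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Suppose that (1) fails.
  Then the voters have different last alternatives, which must be the two ends of the axis.
  Name the alternatives $1,\dots,m$ along the axis so that $v_1$ ranks $m$ last and $v_2$ ranks $1$ last.
  By Observation~\ref{obs:interval}, the second-to-last alternative of $v_1$ is $1$ or $m-1$,
  and that of $v_2$ is $m$ or~$2$.
  If they are $1$ and $m$, then (2) holds.

  Otherwise, by symmetry, we may assume that the order of $v_1$ ends with $m-1,m$.
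  Since (1) fails, $m\succ_2 m-1$.
  As prefixes are intervals, this forces $m\succ_2 m-1\succ_2\dots\succ_2 1$.
  So the order of $v_2$ ends with $2,1$, and since (1) fails, $1\succ_1 2$.
  This in turn forces $1\succ_1 2\succ_1\dots\succ_1 m$, and (3) holds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

\begin{proof}
  Necessity is part of Observation~\ref{obs:necessary}.
  For sufficiency we may assume that there are two voters, as a single voter can be duplicated.
  We show by induction on~$m$ that there is a representation with $E(v_1)=-1$ and $E(v_2)=1$.
  This is trivial for $m\le1$.
  For $m\ge 2$ we follow the cases of Lemma~\ref{lem:last}.

  \smallskip\noindent\textbf{Case 1.}
  Exchanging the voters and reflecting the line if necessary, assume that the order of $v_1$ ends
  with $w,z$ and that $w\succ_2 z$.
  Delete $z$ and represent the remaining profile by induction.
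  The distances from $v_2$ increase strictly along her order, so there is a number~$r$ that is larger
  than the distances of the alternatives she ranks above~$z$ and smaller than the distances of those
  she ranks below~$z$.
  In particular, $r>|E(w)-1|\ge 0$.
  Put $E(z)=1+r$.
  Then $v_2$ is represented correctly.
  So is $v_1$, because the farthest of the remaining alternatives from her is~$w$, and
  \[
    |E(w)+1|\;\le\;|E(w)-1|+2\;<\;r+2\;=\;|E(z)+1|.
  \]

  \noindent\textbf{Case 2.}
  Delete $y$ and $z$ and represent the remaining profile by induction, say with all points in $[-R,R]$.
  Put $E(y)=-(R+3)$ and $E(z)=R+3$.
  Each voter is within distance $R+1$ of all remaining alternatives, at distance $R+2$ from her
  second-to-last alternative, and at distance $R+4$ from her last one.

  \smallskip\noindent\textbf{Case 3.}
  Place the alternatives at distinct points of $[-1,1]$, from left to right in the order~$\succ_1$.
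\end{proof}

The induction is also an embedding algorithm.
Keep both orders as doubly linked lists, together with the original ranks.
Then (1) and (2) can be tested in constant time, and (3) holds if both tests fail.
The number $r$ depends only on the neighbors of $z$ in one list, and $R$ is a running maximum.
Thus a single-peaked profile with two voters is embedded with $O(m)$ arithmetic operations.

\begin{example}
  Take the profile used as an illustration in~\cite{CG18}, with best alternatives first:
  \[
    v_1\colon\ 1\ 4\ 2\ 3\ 5\ 6\ 7\ 8, \qquad\qquad v_2\colon\ 3\ 2\ 1\ 5\ 6\ 4\ 8\ 7.
  \]
  Case~2 deletes $7$ and $8$.
  Case~1 deletes $6$, then $5$, and then, with the voters exchanged,~$4$.
  Case~3 places $1,2,3$.
  Reinserting the deleted alternatives gives, for instance, the following representation.
  \begin{center}
    \begin{tabular}{lrrrrrrrr}
      \toprule
      Alternative & $1$ & $2$ & $3$ & $4$ & $5$ & $6$ & $7$ & $8$\\
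      \midrule
      Position & $-1$ & $0$ & $1$ & $-1.5$ & $3.2$ & $3.4$ & $-7$ & $7$\\
      Distance from $v_1$ & $0$ & $1$ & $2$ & $0.5$ & $4.2$ & $4.4$ & $6$ & $8$\\
      Distance from $v_2$ & $2$ & $1$ & $0$ & $2.5$ & $2.2$ & $2.4$ & $8$ & $6$\\
      \bottomrule
    \end{tabular}
  \end{center}
\end{example}

\section{Profiles with up to five alternatives}\label{sec:five}

\begin{theorem}[Chen and Grottke~\cite{CG18}]\label{thm:five}
  A profile with at most five alternatives and any number of voters is \ode{} if and only if it is
  single-peaked and single-crossing.
\end{theorem}

\subsection{Aligning the axis with the voters}

The following lemma holds for any number of alternatives.

\begin{lemma}\label{lem:align}
  Consider a single-peaked profile that is single-crossing in the order $v_1,\dots,v_n$.
  It has an axis such that, whenever $a$ is to the left of~$b$, the voters who prefer $a$ to $b$ form
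  an initial segment of $v_1,\dots,v_n$.
\end{lemma}

\begin{proof}
  Let $I_k$ and $J_k$ be the prefixes of size~$k$ of $v_1$ and $v_n$, respectively.
  On any axis they are intervals of equal length, so $J_k$ is $I_k$ shifted by some number $s_k$ of
  places to the right.
  We have $s_m=0$.
  Moreover, $|s_{k+1}-s_k|\le1$, since in passing from $k$ to $k+1$ each left end moves at most one
  place to the left.

  We first make all $s_k$ nonnegative.
  Suppose that $k$ is the largest index with $s_k<0$.
  Then $s_{k+1}=0$, so $I_{k+1}$ and $J_{k+1}$ are the same set~$T$.
  Both $v_1$ and $v_n$ prefer everything in $T$ to everything outside~$T$, and by the single-crossing
  property so does every voter.
  Hence every prefix of every voter contains $T$ or is contained in~$T$.
  Reversing the block~$T$ within the axis therefore keeps all prefixes intervals and yields another axis.
  The reversal negates $s_1,\dots,s_k$ and leaves the other shifts unchanged,
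  so now $s_j\ge0$ for all $j\ge k$.
  After at most $m$ such reversals, no shift is negative.

  Name the alternatives $1,\dots,m$ along the resulting axis, and suppose that the claim fails for some $a<b$.
  By the single-crossing property, $b\succ_1 a$ and $a\succ_n b$.
  So some $I_k$ contains $b$ but not~$a$, and some $J_\ell$ contains $a$ but not~$b$.
  If $\ell\le k$, then $\min J_k\le a<\min I_k$, so $s_k<0$.
  If $\ell>k$, then $\max J_\ell<b\le\max I_\ell$, so $s_\ell<0$.
  Both are impossible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:five}}

\begin{proof}
  Necessity is Observation~\ref{obs:necessary}.
  For sufficiency we may assume that $m=5$, since a new alternative can be appended to the axis and
  ranked last by all voters without destroying either property.

  Name the alternatives $1,\dots,5$ along the axis of Lemma~\ref{lem:align}.
  For $a<b$, let $t_{ab}$ be the number of voters who prefer $a$ to~$b$, so that
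  \begin{equation}\label{eq:threshold}
    a\succ_i b \iff i\le t_{ab}.
  \end{equation}
  Let $a<b<c$.
  As prefixes are intervals, $a\succ_i b$ implies $a\succ_i c$, and $c\succ_i b$ implies $c\succ_i a$.
  Hence $t_{ab}\le t_{ac}\le t_{bc}$; that is, $t$ is weakly increasing in each index.
  Reversing both the axis and the order of the voters preserves~\eqref{eq:threshold} and turns
  $t_{15}$ and $t_{24}$ into $n-t_{15}$ and $n-t_{24}$.
  We may therefore assume that $t_{15}\le t_{24}$.
  Then
  \begin{equation}\label{eq:layers}
    t_{12}\;\le\; t_{13}\;\le\;\{t_{14},\,t_{15},\,t_{23}\}\;\le\; t_{24}\;\le\;
    \{t_{25},\,t_{34}\}\;\le\; t_{35}\;\le\; t_{45},
  \end{equation}
  where an inequality next to braces applies to each number inside them.

  For positive numbers $p$ and $q$, place the alternatives at
  \begin{equation}\label{eq:positions}
    \bigl(E(1),\dots,E(5)\bigr)=(-4,\ \ 0,\ \ p,\ \ p+q,\ \ p+q+2).
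  \end{equation}
  The sums $\sigma_{ab}=E(a)+E(b)$, listed as in~\eqref{eq:layers}, satisfy
  \begin{align*}
    -4\;<\;p-4\;&<\;\{p+q-4,\ \ p+q-2,\ \ p\}\;<\;p+q\\
    &<\;\{p+q+2,\ \ 2p+q\}\;<\;2p+q+2\;<\;2p+2q+2.
  \end{align*}
  The order inside the first braces depends only on~$q$, and the order inside the second only on~$p$.
  As $t_{14}\le t_{15}$, exactly one of the first three rows below applies, and exactly one of the last two.
  \begin{center}
    \begin{tabular}{lll}
      \toprule
      If & choose & which gives\\
      \midrule
      $t_{23}<t_{14}\le t_{15}$ & $q=5$ & $\sigma_{23}<\sigma_{14}<\sigma_{15}$\\
      $t_{14}\le t_{23}\le t_{15}$ & $q=3$ & $\sigma_{14}<\sigma_{23}<\sigma_{15}$\\
      $t_{14}\le t_{15}<t_{23}$ & $q=1$ & $\sigma_{14}<\sigma_{15}<\sigma_{23}$\\
      \midrule
      $t_{25}<t_{34}$ & $p=3$ & $\sigma_{25}<\sigma_{34}$\\
      $t_{34}\le t_{25}$ & $p=1$ & $\sigma_{34}<\sigma_{25}$\\
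      \bottomrule
    \end{tabular}
  \end{center}
  With these choices, $t_{ab}<t_{cd}$ always implies $\sigma_{ab}<\sigma_{cd}$.
  So we can place each voter $v_i$ strictly to the right of all midpoints $\sigma_{ab}/2$ with $t_{ab}<i$
  and strictly to the left of all those with $t_{ab}\ge i$.
  For $a<b$, voter $v_i$ is then closer to $a$ if $i\le t_{ab}$ and closer to $b$ otherwise.
  By~\eqref{eq:threshold}, $E$ is a representation.
\end{proof}

\begin{example}
  Deleting alternative~$6$ from the counterexample in \cite[Example~2.3]{CPW17} leaves
  \[
    v_1\colon\ 3\ 2\ 1\ 4\ 5,\qquad v_2\colon\ 3\ 4\ 2\ 5\ 1,\qquad v_3\colon\ 5\ 4\ 3\ 2\ 1.
  \]
  The axis $1,\dots,5$ is already aligned with the voters.
  We have $t_{23}=0$, $t_{14}=t_{15}=t_{24}=1$, and $t_{25}=t_{34}=2$, so $q=5$ and $p=1$.
  The alternatives go to $-4,0,1,6,8$, and the voters can be placed at $\frac34$, $\frac{13}{4}$, and~$8$.
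\end{example}

\section{Conclusion and outlook}

We have reproved that single-peaked and single-crossing profiles are \ode{} when they have at most
two voters or at most five alternatives.
By the example in~\cite{CPW17}, neither bound can be raised.
The proofs also show how little freedom is needed.
Two voters can always be put at $-1$ and~$1$.
For five alternatives, the six placements~\eqref{eq:positions} with $p\in\{1,3\}$ and $q\in\{1,3,5\}$
serve all such profiles, up to renaming the alternatives.

Lemma~\ref{lem:align} and the monotonicity of~$t$ do not depend on the number of alternatives,
so the only step that fails for six alternatives is the realization of the midpoint order.
Identifying the minimal conditions on $t$ that prevent it may be a way to approach the question,
raised in~\cite{CG18}, of describing small \ode{} profiles by forbidden subprofiles.

\end{document}
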